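# Optimal Competitive Ratios for Networked Online Convex Optimization with Limited Predictions and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a network often have to make decisions that are coupled across time and across neighbors, while knowing only the costs of the next $k$ steps within $r$ hops. Existing guarantees for this problem deteriorate with the size of the $r$-hop neighborhoods and do not match the known lower bounds. This paper determines the optimal competitive ratio for all $k$ and $r$. It is

$$1+\Theta\left(\frac{1}{\sinh^2(k\theta_T)}+\frac{1}{\sinh^2((r+1)\theta_S)}\right),$$

where $\theta_T$ and $\theta_S$ are explicit functions of the temporal and spatial coupling strengths, and the constants depend only on a lower bound for these strengths. The upper bound holds on every graph, allows nonsmooth node costs and constraints, and multiplies both exponents of the previous general bound by four. It is attained by an algorithm in which neighbors exchange only vectors. The lower bound holds for randomized algorithms and scalar quadratic costs.

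## 1 Introduction

Many online decisions are made by a network of agents. Each agent pays for its own action, for changing that action, and for the interaction with the actions of its neighbors. Examples include multiproduct pricing and the control of power systems. In such applications forecasts cover a few steps and communication reaches a few hops. The basic question is how much is lost relative to a central planner who knows all costs in advance.

Techniques for a single agent quantify the value of predictions. The optimal competitive ratio without predictions is known for squared Euclidean switching costs [2]. With $k$ predictions, a ratio $1+O(1/k)$ is available under general growth conditions [3]. For smooth and strongly convex costs, the guarantees improve exponentially in $k$ [4, 5]. All these methods use the entire cost of each step, so they do not apply to agents with local information.

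Techniques for networks were introduced by Lin, Gan, Qu, Kanoria and Wierman [1], whose model we follow. In the notation of Section 2, their localized predictive control (LPC) has competitive ratio

$$1+O\big(\nu(r)^2e^{-r\theta_S/2}\big)+O\big(C(r)^2e^{-k\theta_T/2}\big),\qquad C(r)=\sum_{j\le r}\nu(j)e^{-j\theta_S/2},\tag{1}$$

provided that $k$ and $r$ satisfy a largeness condition [1, Theorems 3.2 and 3.4]. Here $\nu(r)$ is the largest number of agents at distance $r$ from one agent. On graphs with exponential growth, their guarantees require weak coupling. Their lower bound establishes optimality only up to constant-factor changes in $k$ and $r$. Later work [6] approaches the optimal centralized ratio for quadratic interactions, without predictions. To our knowledge, two questions have remained open: what the optimal dependence on $k$ and $r$ is, and whether fast growth of the graph is a real obstacle.

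This paper answers both questions with an algorithm that we call forward and backward planning (FBP). Our contributions are the following.

- We bound separately the errors caused by limited communication and by limited predictions, with no dependence on the graph or on the smoothness of the node costs.
- We show that the two errors add up to a constant factor, so that FBP attains both optimal exponents at once.
- We prove a matching lower bound for every $k\ge1$ and $r\ge0$. In particular, no graph is harder than a path with the same total coupling per agent, up to a constant factor.

**Notations.** Calligraphic letters denote sets, and $|\cdot|$ is the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. The partial gradients of a function of two vectors are $\nabla_1$ and $\nabla_2$. Appendix A lists the main symbols.

## 2 Preliminaries

We first state the model and its parameters. We then describe the splitting on which the algorithm is built.

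### 2.1 Problem formulation

Agents are the vertices of a finite graph $(\mathcal V,\mathcal E)$. Agent $v$ starts at a given $x_0^v\in\mathbb R^d$ and chooses $x_t^v\in\mathbb R^d$ at times $t=1,\dots,H$. The total cost is

$$F(x)=\sum_{t=1}^H\Big[\sum_{v\in\mathcal V}\big(f_t^v(x_t^v)+c_t^v(x_t^v,x_{t-1}^v)\big)+\sum_{e=\{u,v\}\in\mathcal E}s_t^e(x_t^u,x_t^v)\Big].$$

Its minimizer is $x^*$, and $\mathrm{OPT}=F(x^*)$. All costs are nonnegative and satisfy the following conditions.

- The node cost $f_t^v$ is proper, closed and $\mu$-strongly convex. It may take the value $+\infty$, which encodes constraints.
- The temporal cost $c_t^v$ is convex and $\ell_T$-smooth on $\mathbb R^{2d}$. We put $L_T=2\ell_T$.
- The spatial cost $s_t^e$ is convex and $\ell_e$-smooth on $\mathbb R^{2d}$, where $\ell_e>0$ and $\sum_{e\ni v}\ell_e\le L_S$ for every $v$.

The class of [1], with maximum degree $\Delta$ and $\ell_e=\ell_S$, is included by taking $L_S=\Delta\ell_S$.

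At time $t$, agent $v$ knows the subgraph induced by the vertices within distance $r$ of $v$. It also knows the costs on this subgraph up to time $t+k-1$, the earlier actions on it, and the parameters above. An algorithm has competitive ratio $\rho$ if its expected cost is at most $\rho\,\mathrm{OPT}$ on every instance. We write $\mathrm{CR}(k,r)$ for the infimum of the achievable ratios.

For $\bullet\in\{T,S\}$ define

$$n_\bullet=\sqrt{1+\frac{L_\bullet}{\mu}},\qquad \theta_\bullet=\log\frac{n_\bullet+1}{n_\bullet-1}.\tag{2}$$

Equivalently, $n_\bullet=\coth(\theta_\bullet/2)$ and $\sinh^2(\theta_\bullet/2)=\mu/L_\bullet$. Since $1/x\le\coth x\le1+1/x$,

$$2\le n_\bullet\theta_\bullet\le 2+\theta_\bullet.\tag{3}$$

### 2.2 Splitting over ports

Dividing the costs by $\mu$, we take $\mu=1$ unless $\mu$ is displayed. We extend time to $\mathbb Z$ as follows. The cost $f_0^v$ is zero at $x_0^v$ and infinite elsewhere. For $t\notin[0,H]$ we set $f_t^v=|\cdot|^2/2$, and for $t\notin[1,H]$ the interaction costs are zero. This does not change $\mathrm{OPT}$. All trajectories and messages below vanish outside $[0,H]$, so sums over $\mathbb Z$ are finite.

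Agent $v$ has one *port* of weight $\ell_e/L_S$ for each incident edge $e$. If these weights sum to less than one, it also has an idle port with the remaining weight. Let $\mathcal Z$ be the space of assignments of a vector in $\mathbb R^d$ to every port, with the weighted Euclidean norm $\|\cdot\|$. A joint action is identified with the assignment that copies $x^v$ to all ports of $v$. This identification is an isometry onto a subspace $\mathcal C$.

We aggregate the costs of each step into functions on $\mathcal Z$.

- $f_t=\sum_vf_t^v$ on $\mathcal C$, and $f_t=+\infty$ off $\mathcal C$. It is 1-strongly convex, and its minimizer is $m_t$.
- $c_t=\sum_vc_t^v$, extended by orthogonal projection onto $\mathcal C$. It is $\ell_T$-smooth.
- $s_t(\xi)$ is the sum over edges $e$ of $s_t^e$ evaluated at the two ports of $e$. It is $L_S$-smooth by the choice of weights.

We use Peaceman–Rachford splitting [8] between agents and edges, as in [10], after moving the strong convexity to the edges. Its step size is the one found optimal by Giselsson and Boyd [9].

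## 3 Local recursions with error guarantees

This section defines the message recursions. It then bounds the error caused by each of the two limitations alone.

### 3.1 Forward and backward recursions

The window centered at time $h$ is $\mathcal T_h=\{t_-,\dots,t_+\}$, where $t_\pm=h\pm(k-1)$. The *depth* of $t$ is $j_h(t)=k-1-|t-h|$. The two temporal costs that leave the window are replaced by quadratics:

$$C_h(x)=\sum_{t_-<t\le t_+}c_t(x_t,x_{t-1})+\frac{n_T}{2}\|x_{t_-}-m_{t_-}\|^2+\frac{n_T}{2}\|x_{t_+}-m_{t_+}\|^2 .$$

A *round* maps incoming messages $z=(z_t)_{t\in\mathcal T_h}$, with $z_t\in\mathcal Z$, to new messages $z^+$ by

$$x=\arg\min_{x'}\Big\{C_h(x')+\sum_{t\in\mathcal T_h}\Big(f_t(x'_t)-\frac12\|x'_t\|^2+\frac{n_S}{2}\|x'_t-z_t\|^2\Big)\Big\},\qquad y_t=2x_t-z_t,\tag{4}$$

$$\xi_t=\arg\min_{\xi'\in\mathcal Z}\Big\{s_t(\xi')+\frac12\|\xi'\|^2+\frac{n_S}{2}\|\xi'-y_t\|^2\Big\},\qquad z_t^+=2\xi_t-y_t.\tag{5}$$

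Both problems are strongly convex. We start from $z_t^{h,0}=(1-1/n_S)m_t$, and round $i\ge0$ produces $x^{h,i},y^{h,i},\xi^{h,i},z^{h,i+1}$.

Step (4) separates over agents. Step (5) separates over edges and idle ports. By induction, the component of $x^{h,i}$ at $v$ depends only on the costs in $\mathcal T_h$ on the subgraph induced by the $i$-hop neighborhood of $v$.

To interpret the recursions, consider an infinite path with $f^v=\frac12(x-m^v)^2$, $s^e=\frac{L_S}{8}(x^u-x^v)^2$ and no temporal terms. The message delivered to the right neighbor of $v$ is $e^{-\theta_S}(z+2m^v/n_S)$, where $z$ is the message that $v$ received from the left. The other direction is symmetric. This is the steady state of the two-filter smoother [11] and of the forward and backward recursions for evolving tasks in [12]. In the latter setting, $n_S$ corresponds to the limiting gain in effective sample size.

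### 3.2 Errors due to communication and to predictions

We use two reference objects.

- The *unrestricted run* $(\hat x^i,\hat y^i,\hat z^i)$ applies (4)–(5), with the same initialization, on the window $\mathbb Z$ with $\sum_tc_t$ in place of $C_h$. It has unlimited predictions.
- The *window optimum* $\tilde x^h$ minimizes $C_h+\sum_{t\in\mathcal T_h}(f_t+s_t)$. It has unlimited communication.

The messages associated with $x^*$ are

$$z_t^*=x_t^*-\big(x_t^*+\nabla s_t(x_t^*)\big)/n_S,\tag{6}$$

and $\tilde z^h$ is obtained from $\tilde x^h$ in the same way.

**Theorem 1.** For every $i\ge0$,

$$\sum_t\|\hat x_t^i-x_t^*\|^2\le\sum_t\|\hat z_t^i-z_t^*\|^2\le4e^{-2i\theta_S}\,\mathrm{OPT}.$$

*Proof.* See Appendix C. ∎

Theorem 1 applies the contraction rate of [9]. It controls the errors of all agents jointly, which is why neighborhood sizes do not appear. The next result is its temporal counterpart.

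**Theorem 2.** For every integer $j\ge0$,

$$\sum_h\ \sum_{t:\,j_h(t)\ge j}\Big(\|\tilde x_t^h-x_t^*\|^2+\|\tilde z_t^h-z_t^*\|^2\Big)\le6\,n_T\,e^{-2(j-1)\theta_T}\,\mathrm{OPT}.$$

*Proof.* See Appendix D. ∎

Exponential decay of perturbations is known in related settings [1, 5, 7]. The form above has the prefactor needed for a tight ratio, and it does not require the node costs to be differentiable.

## 4 Forward and backward planning with performance guarantees

This section turns the recursions into an online algorithm and shows that its competitive ratio is optimal.

### 4.1 Forward and backward planning

Suppose first that

$$k\theta_T\ge1\quad\text{and}\quad(r+1)\theta_S\ge1.\tag{7}$$

Set

$$R=\min\{r,\lfloor k\theta_T/\theta_S\rfloor\},\qquad N=\lceil1/\theta_S\rceil,\qquad w=\lceil1/\theta_T\rceil .$$

By (7), $N\le R+1$ and $w\le k$. The plan made at time $h$ averages the last $N$ iterates, and the action $a_t$ averages the last $w$ plans:

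$$\bar x^h=\frac1N\sum_{i=R-N+1}^{R}x^{h,i},\qquad a_t=\sum_{j=0}^{w-1}\phi_j^2\,\bar x_t^{\,t-j},\qquad \phi_j=\sqrt{\frac{2}{w+1}}\,\sin\frac{\pi(j+1)}{w+1}.\tag{8}$$

We put $\phi_j=0$ for $j\notin[0,w-1]$, so that $\sum_j\phi_j^2=1$. Averaging plans follows committed horizon control [13], and averaging iterates is standard for splitting methods [14]. Here the two averages remove the factors $L_T/\mu$ and $L_S/\mu$ that would be lost in passing from distances to costs.

If (7) fails, let

$$\mu'=\mu+\frac{L_T}{k^2}+\frac{L_S}{(r+1)^2}.\tag{9}$$

FBP then adds $\frac{\mu'-\mu}{2}|x-m_t^v|^2$ to each $f_t^v$. It runs the procedure above with $(\mu',\,\mu'k^2,\,\mu'(r+1)^2)$ in place of $(\mu,L_T,L_S)$. Appendix E.3 checks that these parameters satisfy (7).

### 4.2 Implementation

> **Algorithm 1: FBP at time $h$**
>
> **Input:** the costs on $\mathcal T_h$ and the preceding $w-1$ plans.
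>
> 1. Initialize $z_t^{h,0}=(1-1/n_S)m_t$ for $t\in\mathcal T_h$.
> 2. For $i=0,\dots,R$, each agent solves its part of (4). If $i<R$, neighbors exchange the values of $y^{h,i}$ at their common edge and apply (5).
> 3. Store the plan $\bar x^h$ and play $a_h$, both given by (8).

The plans with $h\le0$ are computed at time 1. The algorithm uses costs up to time $h+k-1$ and within $R\le r$ hops, as the model requires. Its actions are feasible because they are convex combinations of feasible points. Each message consists of $(2k-1)d$ numbers, and no agent reveals its cost functions.

### 4.3 Performance guarantees and optimality

Define

$$\varepsilon_T=\frac1{\sinh^2(k\theta_T)},\qquad\varepsilon_S=\frac1{\sinh^2((r+1)\theta_S)}.$$

**Theorem 3.** For every $\lambda>0$ there is a constant $C_\lambda$ with the following property. If $L_T,L_S\ge\lambda\mu$, then for all $k\ge1$, all $r\ge0$ and every instance, FBP satisfies

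$$F(a)\le\big(1+C_\lambda(\varepsilon_T+\varepsilon_S)\big)\,\mathrm{OPT}.$$

*Proof.* See Appendix E. ∎

The constant does not depend on the graph, the dimension, the horizon or the smoothness of the node costs. It also does not grow with the coupling strengths.

Theorem 3 does not follow from Theorems 1 and 2 by the triangle inequality. Each time belongs to $2k-1$ windows, so bounding the communication error window by window loses a factor that grows with $k$. The proof instead compares round $i$ with the window optimum at depths below about $i\theta_S/\theta_T$, and with the unrestricted run at larger depths. The errors created where the reference changes form a geometric series.

The next result shows that the bound cannot be improved.

**Theorem 4.** For all $\mu,L_T,L_S>0$, $k\ge1$ and $r\ge0$,

$$\mathrm{CR}(k,r)\ge1+\max\big\{\cosh^2(\theta_T/2)\,\varepsilon_T,\ \cosh^2(\theta_S/2)\,\varepsilon_S\big\}.$$

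This holds for $d=1$, quadratic interaction costs and $f_t^v(x)=\mu x^2/2$. It also holds within the class of [1], with $L_S=\Delta\ell_S$, whenever $\Delta$ is even.

*Proof.* See Appendix F. ∎

For $L_T,L_S\ge\lambda\mu$, the two theorems give

$$\tfrac12(\varepsilon_T+\varepsilon_S)\le\mathrm{CR}(k,r)-1\le C_\lambda(\varepsilon_T+\varepsilon_S).\tag{10}$$

There are two regimes. When (7) fails, the optimal ratio has order $\frac{L_T}{\mu k^2}+\frac{L_S}{\mu(r+1)^2}$. When (7) holds, its excess over one has order $e^{-2k\theta_T}+e^{-2r\theta_S}$.

In particular, a ratio $1+\varepsilon$ with $\varepsilon\le1$ requires both $k\theta_T$ and $(r+1)\theta_S$ to be at least $\frac12\log(1/\varepsilon)$. It suffices that both exceed this value by a constant depending on $\lambda$. Hence neither resource can replace the other in the worst case.

## 5 Comparison with existing guarantees

Table 1 evaluates the factor by which the excess ratio eventually decreases with each additional prediction step or hop. The entries come from the closed forms above, and the LPC row ignores the growth terms in (1).

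**Table 1: Decay factor per step or per hop.**

| $L/\mu$ | 3 | 8 | 99 |
|---|---|---|---|
| General bound for LPC [1], $e^{-\theta/2}$ | 0.577 | 0.707 | 0.905 |
| FBP and lower bound, $e^{-2\theta}$ | 0.111 | 0.250 | 0.669 |

The difference is larger on expanding graphs. For a 4-regular graph of large girth with $\ell_S=2\mu$, the spatial term of (1) grows like $(9/\sqrt2)^r$, whereas that of Theorem 3 is $O(4^{-r})$. For weak coupling, [1, Theorem 3.3] refines the decay factors to first order in the coupling strength. The optimal factors $e^{-2\theta}$ are of second order.

## 6 Conclusion

The paper characterizes the competitive ratio of networked online convex optimization, up to a constant factor in its excess over one, for every prediction horizon and communication radius. The costs of the two limitations add, and the growth of the graph plays no role. The constant in (10) is not shown to be uniform as a coupling strength tends to zero. For the subclass with equal edge constants and odd maximum degree $\Delta\ge3$, our bounds only place the spatial exponent between its values for $\Delta-1$ and $\Delta$.

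## Appendix A: Main notations

| Object | Trajectory | Incoming messages |
|---|---|---|
| Offline optimum | $x^*$ | $z^*$ |
| Round $i$ on the window $\mathcal T_h$ | $x^{h,i}$ | $z^{h,i}$ |
| Round $i$ of the unrestricted run | $\hat x^i$ | $\hat z^i$ |
| Optimum on the window $\mathcal T_h$ | $\tilde x^h$ | $\tilde z^h$ |

With $\mu=1$ we have $L_S=n_S^2-1$ and $\ell_T=(n_T^2-1)/2$.

## Appendix B: Basic inequalities for the recursions

Every nonnegative, convex, $L$-smooth function $g$ satisfies the standard inequalities

$$\|\nabla g(x)\|^2\le2Lg(x),\qquad g(x)\le2g(x')+L\|x-x'\|^2,\tag{11}$$

$$\|\nabla g(x)-\nabla g(x')\|^2\le L\langle\nabla g(x)-\nabla g(x'),x-x'\rangle.\tag{12}$$

Strong convexity and nonnegativity also give $\|x-m_t\|^2\le2f_t(x)$.

For a trajectory $x$, put $p_t=\nabla_1c_t(x_t,x_{t-1})$ and $q_t=\nabla_2c_{t+1}(x_{t+1},x_t)$. At the ends of a finite window, put instead $p_{t_-}=n_T(x_{t_-}-m_{t_-})$ and $q_{t_+}=n_T(x_{t_+}-m_{t_+})$. A round is characterized by

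$$u_t:=n_S(z_t-x_t)+x_t-p_t-q_t\in\partial f_t(x_t),\qquad\nabla s_t(\xi_t)=n_S(y_t-\xi_t)-\xi_t.\tag{13}$$

The optimality condition for $x^*$ is $u_t^*:=-\nabla s_t(x_t^*)-p_t^*-q_t^*\in\partial f_t(x_t^*)$. By (6) and (13), the unrestricted round with input $z^*$ has $x=\xi=x^*$ and $z^+=z^*$. Likewise, the round on $\mathcal T_h$ with input $\tilde z^h$ has $x=\xi=\tilde x^h$ and $z^+=\tilde z^h$. We call these the *stationary rounds* of $x^*$ and $\tilde x^h$.

Consider two rounds whose windows contain an interval $[t_-,t_+]$, and write $\delta$ for differences between them. Define

$$U_t=\langle\delta u_t,\delta x_t\rangle,\qquad V_t=\langle\delta\nabla s_t(\xi_t),\delta\xi_t\rangle,\qquad W_t=\langle\delta p_t,\delta x_t\rangle+\langle\delta q_{t-1},\delta x_{t-1}\rangle,$$

the last one for $t_-<t\le t_+$. Strong convexity and (12) give

$$U_t\ge\|\delta x_t\|^2,\qquad L_SV_t\ge\|\delta\nabla s_t(\xi_t)\|^2,\qquad \ell_TW_t\ge\|\delta p_t\|^2+\|\delta q_{t-1}\|^2.\tag{14}$$

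Expanding $y=2x-z$ and $z^+=2\xi-y$ and using (13), we obtain

$$\frac{n_S}{4}\big(\|\delta z_t\|^2-\|\delta y_t\|^2\big)=U_t-\|\delta x_t\|^2+\langle\delta p_t+\delta q_t,\delta x_t\rangle,\tag{15}$$

$$\frac{n_S}{4}\big(\|\delta y_t\|^2-\|\delta z_t^+\|^2\big)=V_t+\|\delta\xi_t\|^2.\tag{16}$$

**Lemma 1** ([9]). For each $t$, $\|\delta z_t^+\|\le e^{-\theta_S}\|\delta y_t\|$.

*Proof.* Let $n=n_S$, $g=\delta\nabla s_t(\xi_t)+\delta\xi_t$ and $A=\|g\|^2+n^2\|\delta\xi_t\|^2$. The middle inequality of (14) is equivalent to $(1+n^2)\langle g,\delta\xi_t\rangle\ge A$. By (13), $n\,\delta y_t=n\,\delta\xi_t+g$ and $n\,\delta z_t^+=n\,\delta\xi_t-g$. Hence

$$n^2\|\delta z_t^+\|^2\le\frac{(n-1)^2}{1+n^2}A,\qquad n^2\|\delta y_t\|^2\ge\frac{(n+1)^2}{1+n^2}A.\qquad∎$$

**Lemma 2.** Let $(b_t)_{t\in\mathbb Z}$ be nonnegative and put $\Gamma_t(b)=(b_t-b_{t-1})^2+(b_{t+1}-b_t)^2$. Define the end term

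$$J=b_{t_-}^2\langle\delta p_{t_-},\delta x_{t_-}\rangle+b_{t_+}^2\langle\delta q_{t_+},\delta x_{t_+}\rangle .$$

Then, with sums over $[t_-,t_+]$,

$$\sum_tb_t^2\big(U_t-\|\delta x_t\|^2\big)+\frac14\sum_{t>t_-}b_t^2W_t+J\le\frac{n_S}{4}\sum_tb_t^2\big(\|\delta z_t\|^2-\|\delta y_t\|^2\big)+\frac{n_T^2}{4}\sum_t\Gamma_t(b)\|\delta x_t\|^2 .$$

*Proof.* Multiply (15) by $b_t^2$ and sum. The inner products add up to $J+\sum_{t>t_-}I_t$, where

$$I_t=b_t^2\langle\delta p_t,\delta x_t\rangle+b_{t-1}^2\langle\delta q_{t-1},\delta x_{t-1}\rangle.$$

Let $A=(b_t^2+b_{t-1}^2)/2$ and $D^2=\|\delta x_t\|^2+\|\delta x_{t-1}\|^2$. We have $|b_t^2-b_{t-1}^2|/2\le|b_t-b_{t-1}|\sqrt A$. Cauchy–Schwarz and (14) therefore give

$$I_t\ge AW_t-|b_t-b_{t-1}|\sqrt{A\,\ell_TW_t}\;D\ge\frac{AW_t}{2}-\frac{\ell_T}{2}(b_t-b_{t-1})^2D^2 .$$

The claim follows from $A\ge b_t^2/2$ and $\ell_T\le n_T^2/2$. ∎

**Lemma 3.** Compare any round on $\mathcal T_h$ with the stationary round of $x^*$. Then

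$$\langle\delta p_{t_-},\delta x_{t_-}\rangle\ge-n_TE_h^-,\qquad\langle\delta q_{t_+},\delta x_{t_+}\rangle\ge-n_TE_h^+,$$

where $E_h^-=f_{t_-}+c_{t_-}$ and $E_h^+=f_{t_+}+c_{t_++1}$ are evaluated along $x^*$. Moreover, $\sum_h(E_h^-+E_h^+)\le2\,\mathrm{OPT}$.

*Proof.* We have $\delta q_{t_+}=n_T\delta x_{t_+}+g$ with $g=n_T(x^*_{t_+}-m_{t_+})-q^*_{t_+}$. By (11),

$$\|g\|^2\le4n_T^2f_{t_+}+4\ell_Tc_{t_++1}\le4n_T^2E_h^+.$$

Completing the square gives $\langle\delta q_{t_+},\delta x_{t_+}\rangle\ge-\|g\|^2/(4n_T)$. The other end is symmetric. In the sum over $h$, each node cost and each temporal cost appears twice. ∎

## Appendix C: Proof of Theorem 1

Compare round $i$ of the unrestricted run with the stationary round of $x^*$. Apply Lemma 2 on $[-1,H+1]$ with $b\equiv1$. Then $J=0$ and $\Gamma=0$, so $\sum_t\|\delta y_t\|^2\le\sum_t\|\delta z_t\|^2$. Since $\delta x=(\delta y+\delta z)/2$, the first inequality follows.

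By Lemma 1, each round multiplies $\sum_t\|\delta z_t\|^2$ by at most $e^{-2\theta_S}$. Finally, (6) and (11) give

$$\|\hat z_t^0-z_t^*\|^2\le2\|m_t-x_t^*\|^2+\frac{2}{n_S^2}\|\nabla s_t(x_t^*)\|^2\le4f_t(x_t^*)+4s_t(x_t^*).\qquad∎$$

## Appendix D: Proof of Theorem 2

The proof is an energy flux argument of the type used for Saint-Venant's principle [15]. Compare the stationary rounds of $\tilde x^h$ and $x^*$ on $\mathcal T_h$. Both satisfy $u_t=-\nabla s_t(x_t)-p_t-q_t$, so (14) gives

$$\|\delta x_t\|^2+V_t\le-\langle\delta p_t+\delta q_t,\delta x_t\rangle.\tag{17}$$

Define

$$P_t=\langle\delta p_t,\delta x_t\rangle+\tfrac12\|\delta x_t\|^2,\qquad Q_t=\langle\delta q_t,\delta x_t\rangle+\tfrac12\|\delta x_t\|^2.$$

By (17), $P_t+Q_t\le0$. With $\gamma=e^{-\theta_T}$, we claim that for $t_-\le t<t_+$,

$$\gamma^2P_{t+1}+Q_t\ge0,\qquad P_{t+1}+\gamma^2Q_t\ge0.\tag{18}$$

Let $A=\|\delta x_{t+1}\|^2$ and $B=\|\delta x_t\|^2$. By (14), the pair $(\delta p_{t+1},\delta q_t)$ lies within distance $\frac{\ell_T}{2}\sqrt{A+B}$ of $\frac{\ell_T}{2}(\delta x_{t+1},\delta x_t)$. Therefore

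$$\gamma^2\langle\delta p_{t+1},\delta x_{t+1}\rangle+\langle\delta q_t,\delta x_t\rangle\ge\frac{\ell_T}{2}\Big(\gamma^2A+B-\sqrt{(A+B)(\gamma^4A+B)}\Big).$$

The square root is at most

$$\tfrac12\big(\gamma(A+B)+\gamma^{-1}(\gamma^4A+B)\big)=(\gamma^2A+B)\cosh\theta_T.$$

Since $\ell_T(\cosh\theta_T-1)=1$, the first inequality of (18) follows. The second is symmetric.

Combining (18) with $P_t+Q_t\le0$ gives a backward and a forward recursion:

$$-Q_t\le\gamma^2(-Q_{t+1}),\qquad-P_{t+1}\le\gamma^2(-P_t).\tag{19}$$

Let $1\le j\le k-1$, and put $t_1=t_-+j-1$ and $t_2=t_+-j+1$, so that $t_1<t_2$. Sum (17) over $[t_1,t_2]$ and use $W_t\ge0$. Then apply (19) and Lemma 3. This yields

$$\sum_{t:\,j_h(t)\ge j}\big(\|\delta x_t\|^2+V_t\big)\le-P_{t_1}-Q_{t_2}\le\gamma^{2(j-1)}n_T(E_h^-+E_h^+).$$

For $j=0$, the final bound follows by summing (17) over $\mathcal T_h$ and applying Lemma 3. For $j\ge k$ the sum is empty. By (6) and (14), $\|\delta z_t\|^2\le2(\|\delta x_t\|^2+V_t)$. Summing over $h$ completes the proof. ∎

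## Appendix E: Proof of Theorem 3

In E.1 and E.2 we assume (7). Let $\Lambda$ be any number with $\Lambda\ge2+\max\{\theta_T,\theta_S\}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\Lambda$. By (3), $w\asymp n_T\asymp1/\theta_T$ and $N\asymp n_S\asymp1/\theta_S$. Also $R\theta_S\le k\theta_T$. We prove that

$$F(a)-\mathrm{OPT}\lesssim K:=e^{-2R\theta_S}\,\mathrm{OPT}.\tag{20}$$

### E.1 Accuracy near the center of each window

Let $\mathcal K_h=\{t\in\mathcal T_h:|t-h|\le w\}$.

**Lemma 4.** For $R-N+1\le i\le R$,

$$\sum_h\sum_{t\in\mathcal K_h}\Big(\|x_t^{h,i}-x_t^*\|^2+\|z_t^{h,i}-z_t^*\|^2+\|z_t^{h,i+1}-z_t^*\|^2\Big)\lesssim n_TK .$$

*Proof.* We combine exponential weights [16] with a quadratic partition of unity, as in the IMS localization formula [17]. The partition moves with the round and interpolates between the two references.

**Step 1: the potential.** Fix $h$ and omit it from superscripts. Let $\beta=1/(48\Lambda^2)$ and define

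$$\omega_t=e^{-\beta\theta_T|t-h|},\qquad\alpha_{i,t}=\min\Big\{\frac\pi2,\ \max\big\{0,\ \beta\,(j_h(t)\theta_T-i\theta_S)\big\}\Big\}.$$

Let $v$ be one of the quantities $x,y,z$ of a round on $\mathcal T_h$. Let $\hat v$ be the same quantity in the same round of the unrestricted run, and let $\tilde v$ be its value in the stationary round of $\tilde x^h$. Put

$$M_{i,t}(v)=\sin^2\alpha_{i,t}\,\|v_t-\hat v_t\|^2+\cos^2\alpha_{i,t}\,\|v_t-\tilde v_t\|^2,\qquad\Psi_i(v)=\sum_{t\in\mathcal T_h}\omega_t^2M_{i,t}(v).$$

Write $e_1,e_2$ for the two distances in $M=M_{i,t}(v)$, and let $\rho=\|\hat v_t-\tilde v_t\|$. Since $\min\{e_1,e_2\}^2\le M$ and $|e_1-e_2|\le\rho$,

$$\max\{e_1,e_2\}^2\le2M+2\rho^2,\qquad|e_1^2-e_2^2|\le\tfrac12M+3\rho^2.\tag{21}$$

Define the transition band and its source term by

$$\mathcal B_i=\Big\{t\in\mathcal T_h:\ |j_h(t)\theta_T-i\theta_S|\le\frac{\pi}{2\beta}+\Lambda\Big\},$$

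$$S_i=\sum_{t\in\mathcal B_i}\omega_t^2\big(\|\hat x_t^i-\tilde x_t\|^2+\|\hat z_t^i-\tilde z_t\|^2+\|\hat z_t^{i+1}-\tilde z_t\|^2\big).$$

For $t\in\mathcal T_h\setminus\mathcal B_i$, the angles $\alpha_{i,t}$, $\alpha_{i,t\pm1}$ and $\alpha_{i+1,t}$ are either all $0$ or all $\pi/2$. Since $z^0=\hat z^0$, and $\cos\alpha_{0,t}=0$ on $\mathcal T_h\setminus\mathcal B_0$, we have $\Psi_0(z^0)\le S_0$.

**Step 2: one round.** Apply Lemma 2 to round $i$ twice.

- Compare it with the unrestricted run, using $\hat b_t=\omega_t\sin\alpha_{i,t}$. These weights vanish at $t_\pm$, so $J=0$.
- Compare it with the stationary round of $\tilde x^h$, using $\tilde b_t=\omega_t\cos\alpha_{i,t}$. Here $\delta p_{t_-}=n_T\delta x_{t_-}$ and $\delta q_{t_+}=n_T\delta x_{t_+}$, so $J\ge0$.

Both left-hand sides are nonnegative. Adding the two inequalities gives

$$\Psi_i(y^i)-\Psi_i(z^i)\le\frac{n_T^2}{n_S}\sum_{t\in\mathcal T_h}\Big(\Gamma_t(\hat b)\|x_t^i-\hat x_t^i\|^2+\Gamma_t(\tilde b)\|x_t^i-\tilde x_t\|^2\Big).$$

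View $(\tilde b_t,\hat b_t)$ as a complex number. Its logarithm changes by at most $\sqrt2\beta\theta_T\le1$ in modulus between consecutive times. Since $|e^\zeta-1|\le2|\zeta|$ for $|\zeta|\le1$,

$$\Gamma_t(\hat b)+\Gamma_t(\tilde b)\le16\beta^2\theta_T^2\omega_t^2.$$

Outside $\mathcal B_i$, one of the two $\Gamma$ terms vanishes and the other multiplies exactly $M_{i,t}(x^i)$. Inside $\mathcal B_i$ we use (21). With $n_T\theta_T\le\Lambda$ and $1/n_S\le\theta_S/2$, we obtain

$$\Psi_i(y^i)-\Psi_i(z^i)\le2\eta\big(\Psi_i(x^i)+S_i\big),\qquad\eta=8\beta^2\Lambda^2\theta_S=\frac{\beta\theta_S}{6}.$$

All three rounds satisfy $x=(y+z)/2$, so $2\Psi_i(x^i)\le\Psi_i(y^i)+\Psi_i(z^i)$. Since $\eta\le\frac12$, we have $(1+\eta)/(1-\eta)\le e^{3\eta}$. It follows that

$$\Psi_i(y^i)\le e^{\beta\theta_S/2}\Psi_i(z^i)+4\eta S_i,\qquad\Psi_i(x^i)\lesssim\Psi_i(z^i)+S_i.\tag{22}$$

Lemma 1, applied to both references, gives $\Psi_i(z^{i+1})\le e^{-2\theta_S}\Psi_i(y^i)$.

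It remains to move the partition. The change $|\sin^2\alpha_{i+1,t}-\sin^2\alpha_{i,t}|$ is at most $\beta\theta_S$ and vanishes outside $\mathcal B_i$. By (21),

$$\Psi_{i+1}(z^{i+1})\le\big(1+\tfrac12\beta\theta_S\big)\Psi_i(z^{i+1})+3\beta\theta_SS_i.$$

Combining these bounds,

$$\Psi_{i+1}(z^{i+1})\le e^{-(2-\beta)\theta_S}\Psi_i(z^i)+\theta_SS_i.\tag{23}$$

**Step 3: summing over windows.** For $t\in\mathcal B_i$, the inequality $R\theta_S\le k\theta_T$ gives

$$\omega_t^2=e^{-2\beta\theta_T(k-1-j_h(t))}\lesssim e^{-2\beta(R-i)\theta_S}.$$

Insert $x^*$ or $z^*$ in each term of $S_i$. A fixed time belongs to the band $\mathcal B_i$ of $\lesssim n_T$ windows, so Theorem 1 bounds the total unweighted contribution of the unrestricted run by $\lesssim n_Te^{-2i\theta_S}\mathrm{OPT}$. Every depth $j$ in the band satisfies $e^{-2j\theta_T}\lesssim e^{-2i\theta_S}$, so Theorem 2 gives the same bound for the window optima. Hence

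$$\sum_hS_i\lesssim n_TG_i\,\mathrm{OPT},\qquad G_i=e^{-2i\theta_S-2\beta(R-i)\theta_S}.$$

Let $\psi_i=\sum_h\Psi_i(z^i)/(n_TG_i)$. Then $\psi_0\lesssim\mathrm{OPT}$. Because $G_{i+1}=e^{-(2-2\beta)\theta_S}G_i$, inequality (23) becomes

$$\psi_{i+1}\le e^{-\beta\theta_S}\psi_i+C\theta_S\,\mathrm{OPT},$$

with $C$ depending only on $\Lambda$. Since $\theta_S/(1-e^{-\beta\theta_S})\lesssim1$, we get $\psi_i\lesssim\mathrm{OPT}$.

For $R-N+1\le i\le R+1$ we have $G_i\lesssim e^{-2R\theta_S}$. Using also (22), the sums over $h$ of $\Psi_i(z^i)$, $\Psi_i(x^i)$ and $\Psi_{i+1}(z^{i+1})$ are all $\lesssim n_TK$ in the range of the lemma.

**Step 4: returning to the optimum.** On $\mathcal K_h$ we have $\omega_t\gtrsim1$. Passing through the closer of the two references gives, for $v=x$ or $v=z$,

$$\|v_t-v_t^*\|^2\le2M_{i,t}(v)+2\|\hat v_t-v_t^*\|^2+2\|\tilde v_t-v_t^*\|^2 .$$

Sum this over $h$ and $t\in\mathcal K_h$. Step 3 bounds the first term by $\lesssim n_TK$. Each time lies in at most $2w+1$ sets $\mathcal K_h$, so Theorem 1 bounds the second term by $\lesssim n_TK$. Depths in $\mathcal K_h$ are at least $\max\{0,k-1-w\}$, so Theorem 2 bounds the third term by $\lesssim n_Te^{-2k\theta_T}\mathrm{OPT}\le n_TK$. ∎

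### E.2 From distances to costs

Let $D_t^f$, $D_t^s$ and $D_t^c$ be the functions $f_t$, $s_t$ and $c_t$ minus their linearizations at $x^*$, where the subgradient $u_t^*$ is used for $f_t$. These functions are convex and nonnegative. By the definition of $u_t^*$ the linear terms cancel, so

$$F(a)-\mathrm{OPT}=\sum_t\big(D_t^f(a_t)+D_t^s(a_t)+D_t^c(a_t,a_{t-1})\big).\tag{24}$$

Compare round $i$ on $\mathcal T_h$ with the stationary round of $x^*$. By convexity,

$$D_t^f(x_t^{h,i})\le U_t,\qquad D_t^s(\xi_t^{h,i})\le V_t,\qquad D_t^c(x_t^{h,i},x_{t-1}^{h,i})\le W_t.$$

Apply Lemma 2 with $b_t=\phi_{t-h}$. We have $\phi_j\lesssim w^{-1/2}$ and $|\phi_j-\phi_{j-1}|\lesssim w^{-3/2}$. Thus $b_t^2+n_T^2\Gamma_t(b)\lesssim1/n_T$, and this quantity vanishes on $\mathcal T_h\setminus\mathcal K_h$. Together with (16), we obtain

$$\sum_tb_t^2(U_t+V_t)+\frac14\sum_{t>t_-}b_t^2W_t\le\frac{n_S}{4}\sum_tb_t^2\big(\|\delta z_t^i\|^2-\|\delta z_t^{i+1}\|^2\big)+\frac{C}{n_T}\sum_{t\in\mathcal K_h}\|\delta x_t^i\|^2-J .$$

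Average over $R-N+1\le i\le R$ and sum over $h$. The first term on the right telescopes, and $n_S/N\lesssim1$. Lemma 4 therefore bounds the first two terms by $\lesssim K$.

The end term is zero unless $w=k$. In that case $R\theta_S\le w\theta_T\lesssim1$, so $K\asymp\mathrm{OPT}$, and Lemma 3 bounds the sum of the terms $-J$ by $\lesssim\mathrm{OPT}$. Consequently,

$$\frac1N\sum_{i=R-N+1}^R\ \sum_h\Big[\sum_t\phi_{t-h}^2(U_t+V_t)+\sum_{t>t_-}\phi_{t-h}^2W_t\Big]\lesssim K.\tag{25}$$

We now bound the three parts of (24).

*Node costs.* Jensen's inequality and (25) give $\sum_tD_t^f(a_t)\lesssim K$.

*Spatial costs.* Let $\bar\xi^h$ be the average of $\xi^{h,i}$ over the same rounds. Since $x-\xi=(z-z^+)/2$,

$$\bar x^h-\bar\xi^h=\frac{z^{h,R-N+1}-z^{h,R+1}}{2N}.$$

Jensen's inequality and (11) give

$$\sum_tD_t^s(a_t)\le\sum_{h,t}\phi_{t-h}^2\Big(2D_t^s(\bar\xi_t^h)+n_S^2\|\bar x_t^h-\bar\xi_t^h\|^2\Big)\lesssim K.$$

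The last step uses (25) for the first term, and Lemma 4 with $n_S\lesssim N$ for the second.

*Temporal costs.* If $k=1$, then (7) implies $\ell_T\lesssim1$. Smoothness and strong convexity give $D_t^c(a_t,a_{t-1})\le\ell_T\big(D_t^f(a_t)+D_{t-1}^f(a_{t-1})\big)$, which suffices.

If $k\ge2$, then $t-1\in\mathcal T_h$ whenever $\phi_{t-h}\ne0$. Define $a'_{t-1}=\sum_h\phi_{t-h}^2\,\bar x^h_{t-1}$. Jensen's inequality and (25) give $\sum_tD_t^c(a_t,a'_{t-1})\lesssim K$. Since both sets of weights sum to one,

$$a_{t-1}-a'_{t-1}=\sum_h\big(\phi_{t-1-h}^2-\phi_{t-h}^2\big)\big(\bar x_{t-1}^h-x_{t-1}^*\big).$$

This sum has at most $w+1$ nonzero terms. Each has $t-1\in\mathcal K_h$ and a coefficient of modulus $\lesssim w^{-2}$. Cauchy–Schwarz and Lemma 4 give

$$\ell_T\sum_t\|a_{t-1}-a'_{t-1}\|^2\lesssim n_T^2\,w^{-3}\,n_TK\lesssim K.$$

By (11), $\sum_tD_t^c(a_t,a_{t-1})\lesssim K$. This proves (20).

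### E.3 Completion of the proof

Suppose that (7) holds. Since $L_T,L_S\ge\lambda\mu$, we may take $\Lambda=2+2\operatorname{arsinh}(\lambda^{-1/2})$. We have $(R+1)\theta_S\ge\min\{(r+1)\theta_S,\,k\theta_T\}$ and $e^{-2x}\le1/\sinh^2x$. Hence $e^{-2R\theta_S}\lesssim\varepsilon_T+\varepsilon_S$, and (20) proves the theorem in this case.

Suppose now that $\sigma:=\min\{k\theta_T,(r+1)\theta_S\}<1$. The regularized instance belongs to the class with parameters $(\mu',\mu'k^2,\mu'(r+1)^2)$. Its exponents are $2\operatorname{arsinh}(1/k)$ and $2\operatorname{arsinh}(1/(r+1))$. Since $x\le2\operatorname{arsinh}x\le2x$ on $[0,1]$, these exponents satisfy (7) and are at most 2. By (20) with $\Lambda=4$, FBP has ratio at most a universal constant $C$ on the regularized instance.

Because $\frac\mu2|x-m_t^v|^2\le f_t^v(x)$, the regularized total cost lies between $F$ and $(\mu'/\mu)F$. The ratio on the original instance is therefore at most $C\mu'/\mu$. Finally, $L_\bullet/\mu=1/\sinh^2(\theta_\bullet/2)\le4/\theta_\bullet^2$, so

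$$\frac{\mu'}{\mu}\le\frac{9}{\sigma^2}\le\frac{9\sinh^2(1)}{\sinh^2\sigma}\le9\sinh^2(1)\,(\varepsilon_T+\varepsilon_S).\qquad∎$$

## Appendix F: Proof of Theorem 4

Chains of quadratic costs are the usual hard instances in this area [1, 2, 4]. We use a chain with one free end and a hidden cost at the other end. For an integer $n\ge1$ and $\sinh^2(\theta/2)=\mu/L$, let

$$\Phi(x;y)=\frac\mu2\sum_{j=1}^nx_j^2+\frac L8\sum_{j=1}^n(x_{j+1}-x_j)^2,\qquad x_{n+1}:=y.$$

Let $y$ be uniform on $\{-1,1\}$. We claim that if $x$ is random and $x_1$ is independent of $y$, then

$$\mathbb E\,\Phi(x;y)\ge\Big(1+\frac{\cosh^2(\theta/2)}{\sinh^2(n\theta)}\Big)\min_{x'}\Phi(x';1).\tag{26}$$

Minimizing over $x_2,\dots,x_n$ leaves a nonnegative quadratic form in $(x_1,y)$. Averaging over $y$ removes its cross term. Hence the left side of (26) is at least the minimum of $\Phi(\cdot\,;1)$ subject to $x_1=0$.

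The stationarity equations are $x_{j-1}+x_{j+1}=2x_j\cosh\theta$, with $x_0=x_1$ when $x_1$ is free. The constrained and the free minimizers are therefore

$$x_j=\frac{\sinh((j-1)\theta)}{\sinh(n\theta)}\qquad\text{and}\qquad x_j=\frac{\cosh((j-\frac12)\theta)}{\cosh((n+\frac12)\theta)}.$$

In both cases, summation by parts gives the value $\frac L8(1-x_n)$. The ratio of the two values is

$$\frac{\cosh((n-\frac12)\theta)\cosh((n+\frac12)\theta)}{\sinh^2(n\theta)}=1+\frac{\cosh^2(\theta/2)}{\sinh^2(n\theta)},$$

which proves (26). In the instances below, all node costs equal $\mu x^2/2$, and $\mathrm{OPT}$ is the same for both signs of $y$.

*Predictions.* Take one agent and $H=k+1$. Let $c_1=0$, let $c_t=\frac{L_T}{8}(x_t-x_{t-1})^2$ for $2\le t\le k$, and let $c_{k+1}=\frac{L_T}{8}(x_k-y)^2$. These costs are $\ell_T$-smooth. The action $x_1$ is chosen before $c_{k+1}$ is revealed. The last action only adds a nonnegative cost, which is zero at the optimum. Thus (26) applies with $n=k$ and $L=L_T$.

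*Communication.* Take $H=1$, zero temporal costs, and a path on the vertices $1,\dots,r+2$ with $\ell_e=L_S/2$. For $j\le r$, the edge $\{j,j+1\}$ has cost $\frac{L_S}{8}(x^j-x^{j+1})^2$. The last edge has cost $\frac{L_S}{8}(x^{r+1}-y)^2$. Agent 1 does not see the last edge, and agent $r+2$ only adds a nonnegative cost, which is zero at the optimum. Thus (26) applies with $n=r+1$ and $L=L_S$.

*Equal edge constants.* For even $\Delta$, replace each vertex of the path by a layer of $\Delta/2$ vertices, and join consecutive layers by complete bipartite graphs. Give each edge the corresponding cost above, with coefficient $\ell_S/4$ in place of $L_S/8$. These costs are $\ell_S$-smooth, and the degrees are at most $\Delta$.

By Jensen's inequality, the total cost is at least $\Delta/2$ times $\Phi$ evaluated at the layer averages, with $L=\Delta\ell_S$. Equality holds for actions that are constant on layers and zero on the last layer. No agent in the first layer sees $y$, so (26) applies again. ∎
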